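**HELLY-TYPE THEOREMS FOR LEXICOGRAPHIC VARIATIONAL INEQUALITIES WITH MONOTONE MAPPINGS IN FINITE DIMENSIONS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many levels of a lexicographic variational inequality problem really matter. We give two sharp answers for continuous monotone mappings on a closed convex set of finite dimension $d\ge1$. If every subfamily of at most $2d-1$ members of a countable family, taken in the original order, has a lexicographic solution in a given compact convex set, then so has the whole family. If a finite family is solvable, then it has at most $2d$ members such that deleting any collection of the others leaves the solution nearest to a given point unchanged. The levels may conflict, and the mappings need not be gradients. We apply the results to uniqueness and to two processes for the generalized lexicographic variational inequality problem.

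*2020 Mathematics Subject Classification.* Primary 47J20, 52A35; Secondary 47H05, 90C29.

*Key words and phrases.* Lexicographic variational inequalities, monotone mappings, Helly's theorem, metric projections, random sampling.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. Recall that $A:C\to H$ is *monotone* when $\langle Au-Av,u-v\rangle\ge0$ for all $u,v\in C$. It is *inverse-strongly monotone* when this inner product is at least $\alpha\|Au-Av\|^2$ for a fixed $\alpha>0$. For $K\subset C$ we put
$$VI(K,A)=\{u\in K:\langle Au,v-u\rangle\ge0\ \text{ for all } v\in K\}.$$
Given mappings $A_1,A_2,\dots$ from $C$ to $H$, which we call *levels*, define
$$C_0=C,\qquad C_i=VI(C_{i-1},A_i),\qquad \Gamma=\bigcap_{i=0}^\infty C_i .$$
Finding a point of $C_m$ is the *lexicographic variational inequality problem*, studied in $\mathbb R^d$ by Popov [14, 15]. Nadezhkina and Takahashi [12] introduced the *generalized lexicographic variational inequality problem* of finding a point of $\Gamma$. For methods dealing with two or finitely many levels, see [5, 8, 16].

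Once infinitely many levels are allowed, it is natural to ask how many of them are needed. For a finite set $F=\{i_1<\dots<i_k\}\subset\mathbb N$, let $S(F)$ be the solution set when only the levels in $F$ are kept:
$$S(\emptyset)=C,\qquad S(F)=VI\big(S(F\setminus\{i_k\}),A_{i_k}\big).$$
Can the existence, position and uniqueness of a solution be read off from sets $F$ of bounded size?

For constraints in place of levels, such questions are classical. By Helly's theorem, closed convex sets in $\mathbb R^d$ have a common point in a compact convex set $D$ if every $d$ or fewer of them do; see [2, 7]. Katchalski [10] obtained related results for the dimension of an intersection. A convex program in $\mathbb R^d$ with uniquely determined solutions has at most $d$ constraints whose individual removal changes the solution; see Calafiore and Campi [6]. Paccagnan and Campi [13] extended this bound to uniquely solvable variational inequalities over an intersection of convex sets, which is the closest result known to us. Lexicographic orders also occur in the Helly-type theory of Amenta [1] and Halman [9], but there the order is fixed and constraints are deleted.

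In those results, deleting a member enlarges a feasible set. Levels behave differently, as two examples show.

* On $C=[0,1]$, let $A_1y=y$ and $A_2y=y-1$. Then $S(\{1,2\})=\{0\}$, whereas $S(\{2\})=\{1\}$.
* On $C=\mathbb R^2$, let $A_1y=(0,y_2)$ and $A_2y=(-y_2,y_1)$. Then $S(\{1,2\})$ is a line, whereas $S(\{2\})=\{0\}$.

So a deletion may move the solution set or shrink it. We have not found the question for levels in the literature.

We answer it for continuous monotone mappings when $C$ has finite dimension $d\ge1$. In a solvable finite family, $2d$ levels determine the solution nearest to a given point (Theorem 3.1). In a countable family, $\Gamma$ meets a compact convex set $D$ whenever all $S(F)$ with $|F|\le2d-1$ do (Theorem 3.2). Both numbers are optimal, even for inverse-strongly monotone gradients.

The proofs replace the hierarchy by a weighted sum. The weights are so widely separated that the approximation remains valid when levels are deleted and the other weights are multiplied by factors bounded away from $0$ and $\infty$. We then remove terms by Carathéodory's theorem. Keeping the factors away from $0$ requires a second group of levels, which explains the doubling of $d$.

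We also give three applications. The first concerns uniqueness and the dimension of the solution set. The second is a process that converges to $P_\Gamma x$ when $\Gamma\neq\emptyset$ and uses only exact solutions of problems with at most $4d$ levels. The third concerns randomly sampled levels on a compact set.

## 2 Preliminaries

Suppose that $C$ has finite dimension $d\ge1$. After a translation, $0\in C$; let $L$ be the linear span of $C$. Replacing $A_i$ by $P_LA_i$ changes none of the sets $S(F)$, and $P_K=P_KP_L$ for nonempty closed convex $K\subset L$. We therefore make the following standing assumption:

*$C$ is a nonempty closed convex subset of $\mathbb R^d$, $d\ge1$, and every $A_i:C\to\mathbb R^d$ is continuous and monotone.*

If $C$ has infinite dimension but some $C_k$ has finite dimension, the results apply to $C_k$ and the later levels.

We write $e_1,\dots,e_d$ for the standard basis and $\operatorname{aff}K$ for the affine hull of $K$. The normal cone of a convex set $K$ at $z\in K$ is
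$$N_Kz=\{g\in\mathbb R^d:\langle g,y-z\rangle\le0\ \text{ for all }y\in K\}.$$
The set-valued mapping $N_K$ is monotone. For closed $K$, we have $g\in N_Kz$ if and only if $P_K(z+g)=z$.

Let $K$ be closed and convex, and let $T:K\to\mathbb R^d$ be continuous and monotone. Then $VI(K,T)$ is closed and convex, and it is nonempty if $K$ is nonempty and compact; see [11]. In the latter case, for each $y\in\mathbb R^d$ there is exactly one $u\in K$ with
$$\langle Tu+u-y,\,q-u\rangle\ge0\qquad(q\in K).\tag{2.1}$$
We denote it by $J(K,T)y$. In particular, $J(K,0)=P_K$.

We use Carathéodory's theorem in the following form.

**Lemma 2.1.** *For $p_1,\dots,p_k\in\mathbb R^r$ there are $\lambda_j\ge0$, at most $r$ of them nonzero, such that $\sum\lambda_jp_j=\sum p_j$ and $\sum\lambda_j\le k$.*

*Proof.* The polyhedron $\{\lambda\ge0:\sum\lambda_jp_j=\sum p_j\}$ contains $(1,\dots,1)$. The minimum of $\sum\lambda_j$ over it is attained at a vertex, and a vertex has at most $r$ nonzero coordinates. □

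The next lemma reduces our questions to compact sets.

**Lemma 2.2.** *Let $U$ be a closed ball, and define $S_U(F)$ like $S(F)$ with $C\cap U$ in place of $C$. If $S(F)$ or $S_U(F)$ contains an interior point $z$ of $U$, then $S_U(F)=S(F)\cap U$.*

*Proof.* Let $K\subset C$ be a convex set containing $z$, and let $A$ be monotone. A linear function is minimal at $z$ over $K\cap U$ if and only if it is minimal at $z$ over $K$. Hence $z\in VI(K,A)$ if and only if $z\in VI(K\cap U,A)$.

Suppose that these memberships hold, and let $y\in VI(K\cap U,A)$. Then
$$0\le\langle Ay,z-y\rangle\le\langle Az,z-y\rangle\le0 .$$
So $\langle Ay,\cdot\rangle$ takes the same value at $y$ and $z$. This value is minimal over $K\cap U$, and hence over $K$. Thus $VI(K\cap U,A)\subset VI(K,A)\cap U$, and the reverse inclusion is clear. Apply this equality successively to the levels in $F$. □

The last lemma of this section is the regularization argument of Browder [3].

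**Lemma 2.3.** *Let $K$ be nonempty, compact and convex, and let $A,T,T_k$ be continuous and monotone on $K$. If $T_k\to T$ uniformly, $y_k\to y$ and $t_k\to\infty$, then*
$$J(K,t_kA+T_k)y_k\to J(VI(K,A),T)y .$$

*Proof.* Denote the left side by $u_k$, and let $u$ be a cluster point of $\{u_k\}$. We have
$$\langle t_kAu_k+T_ku_k+u_k-y_k,\,q-u_k\rangle\ge0\qquad(q\in K).$$
Dividing by $t_k$ gives $u\in VI(K,A)$. If $q\in VI(K,A)$, then $\langle Au_k,q-u_k\rangle\le\langle Aq,q-u_k\rangle\le0$. So the term containing $t_k$ may be dropped, and $\langle Tu+u-y,q-u\rangle\ge0$. Hence $u=J(VI(K,A),T)y$, and compactness gives the convergence. □

## 3 Helly-Type Theorems

This section contains the two main theorems, which rest on four lemmas. In Lemmas 3.1–3.3, the set $C$ is compact and $G=\{1,\dots,m\}$. In particular, all $S(E)$ with $E\subset G$ are nonempty.

Approximating a hierarchy by weighted sums is a known idea; see [5, 15]. We need one system of weights that serves all subfamilies at once.

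**Lemma 3.1.** *For each $n\in\mathbb N$ there are $w_1^n,\dots,w_m^n>0$ such that*
$$\Big\|J\Big(C,\sum_{i\in E}c_iw_i^nA_i\Big)y-P_{S(E)}y\Big\|\le\frac1n$$
*whenever $E\subset G$, $c\in[1/n,n]^E$ and $\|y\|\le n$.*

*Proof.* Fix $n$ and omit it from the weights. For $j=0,\dots,m$ put
$$p_j=J\Big(S(E\cap\{1,\dots,j\}),\sum_{i\in E,\ i>j}c_iw_iA_i\Big)y .$$
We have to estimate $\|p_0-p_m\|$. We choose $w_m,w_{m-1},\dots,w_1$ in this order, noting that $p_{j-1}$ and $p_j$ do not depend on $w_1,\dots,w_{j-1}$.

Suppose that $w_{j+1},\dots,w_m$ have been chosen. We claim that for all sufficiently large $w_j$,
$$\|p_{j-1}-p_j\|\le\frac1{mn}\quad\text{for all permitted }E,c,y.$$
If $j\notin E$, the two points coincide. So if the claim fails, it fails along a sequence in which $w_j\to\infty$, the set $E\ni j$ is fixed, and $c$ and $y$ converge. Put $K=S(E\cap\{1,\dots,j-1\})$. Apply Lemma 2.3 to $p_{j-1}$ with the set $K$ and $A=A_j$, and to $p_j$ with the set $VI(K,A_j)$ and $A=0$. The two limits agree, which is a contradiction.

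Summing over $j$ completes the proof. □

Fix such weights, and put $T_i^n=w_i^nA_i$ for $i\in G$ and $T_0^n=0$. A renumbered subsequence of the weights still satisfies Lemma 3.1, so we may pass to subsequences freely.

A sequence of tuples $(v_0^n,\dots,v_m^n)$ of vectors in $\mathbb R^d$ is called *admissible at $z$* if there are $u^n\in C$ and $\varepsilon_n\ge0$ with $u^n\to z$, $\varepsilon_n\to0$ and
$$\langle v_i^n-T_i^nq,\,u^n-q\rangle\ge-\varepsilon_n\qquad(q\in C,\ i=0,\dots,m).\tag{3.1}$$
The averaging in the next proof is the idea behind the transportation formula of Burachik, Sagastizábal and Svaiter [4].

**Lemma 3.2.** *Let $z\in S(G)$ and $g_1,\dots,g_k\in N_{S(G)}z$. There are vectors $v_{ij}^n$ such that $\sum_{i=0}^mv_{ij}^n\to g_j$ for each $j$, and such that $\big(\sum_j\mu_jv_{ij}^n\big)_{i=0}^m$ is admissible at $z$ whenever $\mu_j\ge0$ and $\sum\mu_j=1$.*

*Proof.* Put $u_j^n=J(C,\sum_{i\in G}T_i^n)(z+g_j)$. By Lemma 3.1, $u_j^n\to z$. Omitting the superscript $n$, define
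$$v_{ij}=T_iu_j\quad(i\in G),\qquad v_{0j}=z+g_j-u_j-\sum_{i\in G}v_{ij}.$$
Then $\sum_{i=0}^mv_{ij}\to g_j$, and $v_{0j}\in N_Cu_j$ by (2.1). Moreover,
$$\sum_{i=0}^m\langle v_{ij}-v_{il},u_j-u_l\rangle=\langle g_j-g_l,u_j-u_l\rangle-\|u_j-u_l\|^2 .$$
By monotonicity, every term on the left is nonnegative. So each of them is at most
$$\varepsilon_n:=\max_{j,l}\langle g_j-g_l,u_j-u_l\rangle,$$
and $\varepsilon_n\to0$.

Fix $i$ and $q\in C$, and put $a_j=v_{ij}-T_iq$ and $b_j=u_j-q$. Then $\langle a_j,b_j\rangle\ge0$, and therefore
$$\Big\langle\sum_j\mu_ja_j,\sum_j\mu_jb_j\Big\rangle=\sum_j\mu_j\langle a_j,b_j\rangle-\frac12\sum_{j,l}\mu_j\mu_l\langle a_j-a_l,b_j-b_l\rangle\ge-\varepsilon_n .$$
This is (3.1) with $u^n=\sum_j\mu_ju_j^n$. □

The next lemma turns a linear relation among admissible vectors into information about a subfamily.

**Lemma 3.3.** *Let $(v_i^n)$ be admissible at $z$, let $E\subset G$, and let $M\ge1$. Suppose that for all large $n$,*
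$$\sum_{i=0}^mc_i^nv_i^n=\sigma_ng^n,$$
*where $c_0^n\in[0,M]$, $c_i^n\in[1/M,M]$ for $i\in E$, $c_i^n=0$ for $i\in G\setminus E$, $\sigma_n\ge1$, and $g^n\to g$. Then*
$$\langle g,y-z\rangle\le0\qquad(y\in S(E)).$$
*If in addition $\sigma_n=1$ for all large $n$, then $z\in S(E)$.*

*Proof.* For $y\in\mathbb R^d$ put $q_n=J(C,\sum_{i\in E}c_i^nT_i^n)y$. By Lemma 3.1, $q_n\to P_{S(E)}y$. Take $q=q_n$ in (3.1), multiply by $c_i^n$ and sum over $i$. Then add the inequality
$$\Big\langle\sum_{i\in E}c_i^nT_i^nq_n+q_n-y,\,u^n-q_n\Big\rangle\ge0,$$
which holds by (2.1). The result is
$$\langle\sigma_ng^n+q_n-y,\,u^n-q_n\rangle\ge-(m+1)M\varepsilon_n .\tag{3.2}$$
If $y\in S(E)$, then $q_n\to y$. Dividing (3.2) by $\sigma_n$ and letting $n\to\infty$ gives $\langle g,z-y\rangle\ge0$.

If $\sigma_n=1$, take $y=z+g$. In the limit, (3.2) becomes $-\|z-P_{S(E)}y\|^2\ge0$, so $z\in S(E)$. □

The fourth lemma is purely linear. It uses the classical device of a basis of maximal volume.

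**Lemma 3.4.** *Let $v_1,\dots,v_N\in\mathbb R^d$ have sum $g\ne0$. There are $c_i\in\{0\}\cup[\frac1{2N},2N]$, at most $2d-1$ of them nonzero, such that $\sum c_iv_i=\sigma g$ for some $\sigma\ge1$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $g^\perp$, and let $r\le d-1$ be the rank of the vectors $\pi v_i$. Choose a set $B$ of $r$ indices for which the $\pi v_b$, $b\in B$, span a parallelepiped of maximal $r$-dimensional volume. By Cramer's rule, for $j\notin B$,
$$v_j=\sum_{b\in B}s_{jb}v_b+a_jg,\qquad|s_{jb}|\le1 .$$
The vectors $v_b$, $b\in B$, together with $g$ are linearly independent. So $\sum v_i=g$ gives
$$\sum_{j\notin B}s_{jb}=-1\quad(b\in B),\qquad\sum_{j\notin B}a_j=1 .$$
By Lemma 2.1 in $\mathbb R^{r+1}$, there are $\lambda_j\in[0,N]$, $j\notin B$, at most $r+1$ of them nonzero, with $\sum\lambda_js_{jb}=-1$ and $\sum\lambda_ja_j=1$.

If $0<\lambda_j<\frac1{2N}$, put $c_j=\frac1{2N}$ when $a_j\ge0$ and $c_j=0$ when $a_j<0$. For all other $j\notin B$ put $c_j=\lambda_j$. Then $\sigma:=\sum_{j\notin B}c_ja_j\ge1$. For $b\in B$ put
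$$c_b=-\sum_{j\notin B}c_js_{jb}=1-\sum_{j\notin B}(c_j-\lambda_j)s_{jb}\in[\tfrac12,\tfrac32].$$
Then $\sum c_iv_i=\sigma g$, and at most $2r+1\le2d-1$ coefficients are nonzero. □

We come to the main results, in which $C$ need not be bounded.

**Theorem 3.1.** *Let $C\subset\mathbb R^d$ be closed and convex, let $G\subset\mathbb N$ be finite, and let $A_i:C\to\mathbb R^d$, $i\in G$, be continuous and monotone, with $S(G)\ne\emptyset$. Let $x\in\mathbb R^d$, $z=P_{S(G)}x$ and $\nu=\dim N_{S(G)}z$. Then there is $F\subset G$ with*
$$|F|\le2\nu\le2d$$
*such that every $E$ with $F\subset E\subset G$ satisfies*
$$S(E)\ne\emptyset,\qquad P_{S(E)}x=z,\qquad S(E)\subset\operatorname{aff}S(G).$$

*Proof.* We may take $G=\{1,\dots,m\}$ with $m\ge1$. If a convex set contains $z$, intersecting it with a ball centred at $z$ changes neither its affine hull nor its normal cone at $z$. So by Lemma 2.2 we may assume that $C$ is compact.

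*Step 1: a curve of normal vectors.* Let $L=(S(G)-z)^\perp$. For each $E\subset G$ with $S(E)\not\subset\operatorname{aff}S(G)$, pick $y_E\in S(E)\setminus\operatorname{aff}S(G)$. The vectors of $L$ orthogonal to $y_E-z$ form a proper subspace of $L$. Since there are finitely many $E$, we can choose $h\in L$ with
$$\langle h,y_E-z\rangle\ne0\quad\text{for all these }E.\tag{3.3}$$
If there is no such $E$, take $h=0$.

Apply Lemma 3.2 to $g_1=h$, $g_2=-h$ and $g_3=x-z$. For $|t|\le1/2$ put
$$v_i^n(t)=\frac{1+t-t^2}2\,v_{i1}^n+\frac{1-t-t^2}2\,v_{i2}^n+t^2v_{i3}^n .$$
For each such $t$, the sequence $(v_i^n(t))$ is admissible at $z$, and
$$\sum_{i=0}^mv_i^n(t)\to g(t):=th+t^2(x-z)\in N_{S(G)}z .\tag{3.4}$$

*Step 2: a basis that serves for both signs of $t$.* Let $B\subset G$ and $Q\subset\{1,\dots,d\}$ satisfy $|B|+|Q|=d$. Let $\Delta_{B,Q}^n(t)$ be the determinant with columns $v_b^n(t)$, $b\in B$, followed by $e_k$, $k\in Q$, each group in increasing order. It is a polynomial in $t$ of degree at most $2d$.

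Let $\kappa_n$ be the largest modulus of a coefficient of any of these polynomials. The case $B=\emptyset$ shows that $\kappa_n\ge1$. After passing to a subsequence, the polynomials $\Delta^n_{B,Q}/\kappa_n$ converge coefficientwise to polynomials $\Delta_{B,Q}$, not all of which are zero.

Choose $(B,Q)$ with $\Delta_{B,Q}\not\equiv0$ and with $r=|B|$ as large as possible. Keeping $Q$ fixed, choose $B$ again so that $\Delta_{B,Q}$ has the smallest possible order of vanishing at $t=0$. The set
$$\Omega=\{t:0<|t|\le1/2,\ \Delta_{B,Q}(t)\ne0\}$$
contains all sufficiently small $t\ne0$.

Fix $t\in\Omega$. For large $n$, the vectors $v_b^n(t)$, $b\in B$, and $e_k$, $k\in Q$, form a basis. By Cramer's rule, the coordinates in this basis of each $v_j^n(t)$ with $j\in G\setminus B$, and of each $e_l$ with $l\notin Q$, converge as $n\to\infty$. The coordinate of $v_j^n(t)$ along $e_k$ tends to
$$\pm\Delta_{B\cup\{j\},\,Q\setminus\{k\}}(t)/\Delta_{B,Q}(t),$$
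which is zero by the maximality of $r$. Hence, if $s^n_{jb}(t)$ is its coordinate along $v^n_b(t)$,
$$v_j^n(t)-\sum_{b\in B}s_{jb}^n(t)v_b^n(t)\to0\qquad(j\in G\setminus B).\tag{3.5}$$
Furthermore,
$$s_{jb}^n(t)\to s_{jb}(t):=\pm\Delta_{(B\setminus\{b\})\cup\{j\},\,Q}(t)/\Delta_{B,Q}(t),$$
with a sign independent of $t$. By the choice of $B$, the rational functions $s_{jb}$ extend continuously to $t=0$.

*Step 3: $r\le\nu$.* Fix $t\in\Omega$. There are $r$ indices $l\notin Q$. For each of them, let $\rho_{lb}^n$ be the coordinate of $e_l$ along $v_b^n(t)$. By Step 2 these numbers are bounded, and
$$\sum_{b\in B}\rho_{lb}^nv_b^n(t)\to f_l\in e_l+\operatorname{span}\{e_k:k\in Q\}.$$
The $r$ vectors $f_l$ are linearly independent.

For small $\delta>0$, apply Lemma 3.3 with $E=G$, with $c_b^n=1+\delta\rho_{lb}^n$ for $b\in B$, and with all other coefficients equal to $1$. It gives $g(t)+\delta f_l\in N_{S(G)}z$. By (3.4), every $f_l$ lies in the span of $N_{S(G)}z$. Thus $r\le\nu$.

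*Step 4: the set $F$.* By Lemma 2.1 there are $\lambda_j\ge0$, $j\in G\setminus B$, at most $r$ of them nonzero, such that
$$\sum_{j\in G\setminus B}(1-\lambda_j)s_{jb}(0)=0\qquad(b\in B).\tag{3.6}$$
Put $F=B\cup\{j:\lambda_j>0\}$. Then $|F|\le2r\le2\nu$.

Let $F\subset E\subset G$. Choose $\theta>0$ with $\theta\sum_{j\in G\setminus B}|s_{jb}(0)|<1/2$ for all $b\in B$. Put $c_0=1$, $c_j=\lambda_j+\theta$ for $j\in E\setminus B$, and $c_j=0$ for $j\in G\setminus E$. For $b\in B$ and $t\in\Omega$ put
$$c_b=c_b^n(t)=1+\sum_{j\in G\setminus B}(1-c_j)s_{jb}^n(t).$$
Since $\lambda_j=0$ outside $E$, (3.6) gives
$$\lim_{t\to0}\lim_{n\to\infty}c_b^n(t)=1-\theta\sum_{j\in E\setminus B}s_{jb}(0)\in(\tfrac12,\tfrac32).$$
So for each sufficiently small $t\ne0$, we have $c_b^n(t)\in[\frac12,\frac32]$ for all large $n$. By (3.5),
$$\sum_{i=0}^m(c_i-1)v_i^n(t)=\sum_{j\in G\setminus B}(c_j-1)\Big(v_j^n(t)-\sum_{b\in B}s_{jb}^n(t)v_b^n(t)\Big)\to0 .$$
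Hence $\sum_{i=0}^mc_iv_i^n(t)\to g(t)$. Lemma 3.3 with $\sigma_n=1$ shows that $z\in S(E)$ and that
$$t\langle h,y-z\rangle+t^2\langle x-z,y-z\rangle\le0\qquad(y\in S(E)).$$
This holds for all small $t$ of either sign. Therefore $\langle h,y-z\rangle=0$ and $\langle x-z,y-z\rangle\le0$ for all $y\in S(E)$. The equality and (3.3) give $S(E)\subset\operatorname{aff}S(G)$. The inequality gives $P_{S(E)}x=z$. □

**Theorem 3.2.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $A_1,A_2,\dots$ be continuous monotone mappings from $C$ to $\mathbb R^d$.*

(i) *Let $D\subset\mathbb R^d$ be compact and convex. If $S(F)\cap D\ne\emptyset$ for every $F\subset\mathbb N$ with $|F|\le2d-1$, then $\Gamma\cap D\ne\emptyset$.*

(ii) *Let $G\subset\mathbb N$ be finite. If $S(F)\ne\emptyset$ for every $F\subset G$ with $|F|\le2d-1$, then $S(G)\ne\emptyset$.*

*Proof.* (i) The sets $C_m\cap D$ are compact and decreasing. So it suffices to show that $S(G)\cap D\ne\emptyset$ for $G=\{1,\dots,m\}$. By Lemma 2.2, applied to a ball containing $D$ in its interior, we may assume that $C$ is compact.

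Suppose that $S(G)\cap D=\emptyset$. Choose $z\in S(G)$ nearest to $D$ and put $g=P_Dz-z\ne0$. Then $g\in N_{S(G)}z$ and
$$\langle g,y-z\rangle\ge\|g\|^2>0\qquad(y\in D).\tag{3.7}$$
By Lemma 3.2 there is a sequence $(v_i^n)$, admissible at $z$, with $g^n:=\sum_{i=0}^mv_i^n\to g$.

For large $n$ we have $g^n\ne0$, so Lemma 3.4 applies with $N=m+1$. It gives $\sum_ic_i^nv_i^n=\sigma_ng^n$ with $\sigma_n\ge1$. At most $2d-1$ coefficients are nonzero, and these lie in $[\frac1{2N},2N]$. Along a subsequence, the set $F=\{i\in G:c_i^n\ne0\}$ does not depend on $n$. By Lemma 3.3, $\langle g,y-z\rangle\le0$ on $S(F)$. Now (3.7) gives $S(F)\cap D=\emptyset$, although $|F|\le2d-1$. This contradicts the hypothesis.

(ii) Replace $A_i$ by $0$ for $i\notin G$. Since $VI(K,0)=K$, we then have $\Gamma=S(G)$. Choose a point of $S(F)$ for each $F\subset G$ with $|F|\le2d-1$, and apply (i) to the convex hull of these finitely many points. □

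The following examples show that the constants cannot be lowered.

**Example 3.1.** Let $C=\mathbb R^d$, $1\le\nu\le d$ and $G=\{1,\dots,2\nu\}$, and put
$$A_{2k-1}y=\max\{y_k,0\}\,e_k,\qquad A_{2k}y=(y_k-1)e_k\qquad(k=1,\dots,\nu).\tag{3.8}$$
These are inverse-strongly monotone gradients. We have $S(F)=Y_1\times\dots\times Y_\nu\times\mathbb R^{d-\nu}$, where $Y_k$ is given by the following table.

| $F\cap\{2k-1,2k\}$ | $\emptyset$ | $\{2k-1\}$ | $\{2k\}$ | $\{2k-1,2k\}$ |
|---|---|---|---|---|
| $Y_k$ | $\mathbb R$ | $(-\infty,0]$ | $\{1\}$ | $\{0\}$ |

For $x=-(e_1+\dots+e_\nu)$ we get $P_{S(G)}x=0$, and the normal cone at $0$ has dimension $\nu$. If $F\ne G$, then one of the first $\nu$ coordinates of $P_{S(F)}x$ is $\pm1$. So all $2\nu$ levels are needed in Theorem 3.1. The same construction with arbitrary $\nu$ shows that there is no finite bound in an infinite-dimensional Hilbert space.

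**Example 3.2.** Let $C=\mathbb R^{d-1}\times[0,\infty)$, with points $(y,s)$, and let $G=\{1,\dots,2d-1\}$. Define the first $2d-2$ levels by (3.8) with $\nu=d-1$. Let $A_{2d-1}=\nabla f$, where
$$f(y,s)=\sum_{k=1}^{d-1}(y_k+1)^2+\varphi(q),\qquad q=e^{-s}-\|y\|^2,\qquad\varphi(q)=\tfrac13\max\{q,0\}^3 .$$
The Hessian of $f$ is
$$\operatorname{diag}\big(2(1-\varphi'(q))I,\ \varphi'(q)e^{-s}\big)+\varphi''(q)\nabla q\,\nabla q^{T}.$$
It is positive semidefinite on $C$, because $q\le1$ there. It is also bounded on $C$, say by $\beta I$, because $\varphi'(q)=\varphi''(q)=0$ when $\|y\|\ge1$. So $\nabla f(u)-\nabla f(v)=M(u-v)$ for a symmetric matrix $M$ with $0\le M\le\beta I$. Hence $f$ is convex and $\nabla f$ is inverse-strongly monotone on $C$.

The first $2d-2$ levels leave the set $\{0\}\times[0,\infty)$. On it, $f=d-1+e^{-3s}/3$ has no minimum, so $S(G)=\emptyset$.

Now let $F\subsetneq G$. If $2d-1\notin F$, then $S(F)\ne\emptyset$ by the table. Otherwise $S(F)$ is the set of minimizers of $f$ on $Y_1\times\dots\times Y_{d-1}\times[0,\infty)$, where some $Y_k\ne\{0\}$. The minimizer $y^*$ of $\sum(y_k+1)^2$ on $\prod Y_k$ then has a coordinate $\pm1$. So $\varphi(q)$ vanishes at $(y^*,0)$, and $(y^*,0)\in S(F)$.

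Thus Theorem 3.2(ii) fails with $2d-2$ in place of $2d-1$. By the proof of (ii), so does (i).

## 4 Applications

In this section we derive three consequences of Theorem 3.1. The first shows that the larger the dimension of the solution set, the fewer levels are needed to determine its affine hull.

**Theorem 4.1.** *Let $C\subset\mathbb R^d$ be closed and convex, let $G$ be finite, and let $A_i:C\to\mathbb R^d$, $i\in G$, be continuous and monotone. Suppose that $S(G)$ is nonempty and has dimension $k$. Then there is $F\subset G$ with $|F|\le2(d-k)$ such that*
$$\operatorname{aff}S(E)=\operatorname{aff}S(G)\qquad(F\subset E\subset G).$$
*In particular, if the solution is unique, it is also the unique solution for some subfamily of at most $2d$ levels. The number $2(d-k)$ is optimal.*

*Proof.* If $\operatorname{aff}S(E)$ does not contain $S(G)$, it meets $\operatorname{aff}S(G)$ in a proper affine subspace or not at all. Choose $x$ in the relative interior of $S(G)$ and outside these finitely many subspaces. Then $P_{S(G)}x=x$ and $\dim N_{S(G)}x=d-k$.

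Let $F$ be given by Theorem 3.1. For $F\subset E\subset G$ we have $x\in S(E)\subset\operatorname{aff}S(G)$. By the choice of $x$, also $S(G)\subset\operatorname{aff}S(E)$. Example 3.1 with $\nu=d-k$ shows optimality. □

For a countable family, no finite subfamily need give $P_\Gamma x$ exactly. For instance, take $C=\mathbb R$, $A_iy=\min\{y-1+1/i,0\}$ and $x=0$. However, $P_\Gamma x$ is a limit of solutions of problems with at most $2d$ levels, and these levels can be recognized by solving problems with at most $4d$ levels.

**Theorem 4.2.** *Let $C\subset\mathbb R^d$ be closed and convex, and let $A_1,A_2,\dots$ be continuous monotone mappings from $C$ to $\mathbb R^d$ with $\Gamma\ne\emptyset$. Let $x\in\mathbb R^d$, and let $\mathcal F_n$ be the family of subsets of $\{1,\dots,n\}$ with at most $2d$ elements. For $n=1,2,\dots$ choose*
$$\begin{cases}F_n\in\mathcal F_n\ \text{ with }\ S(F_n\cup E)\ne\emptyset\ \text{ and }\ P_{S(F_n\cup E)}x=P_{S(F_n)}x\ \text{ for all }E\in\mathcal F_n,\\ x_n=P_{S(F_n)}x .\end{cases}$$
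*Such a choice is always possible. For every such choice, $x_n=P_{C_n}x$ and $x_n\to P_\Gamma x$.*

*Proof.* Let $F$ be given by Theorem 3.1 for $G=\{1,\dots,n\}$. It is a possible choice of $F_n$. For any possible choice, taking $E=F$ gives
$$x_n=P_{S(F_n\cup F)}x=P_{C_n}x .$$
Since $\Gamma\subset C_n$, we have $\|x_n-x\|\le\|P_\Gamma x-x\|$. Every cluster point of this bounded sequence lies in $\Gamma$ and satisfies the same inequality, so it equals $P_\Gamma x$. □

Finally, we draw the levels at random. The sampled levels are always used in their original order of priority. The symmetry argument below is the usual one for sampled constraints; compare [6].

**Theorem 4.3.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $A_1,A_2,\dots$ be continuous monotone mappings from $C$ to $\mathbb R^d$. Let $i_1,i_2,\dots$ be independent, identically distributed random indices. For $x\in\mathbb R^d$ put*
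$$R_0=\emptyset,\qquad R_n=R_{n-1}\cup\{i_n\},\qquad x_n=P_{S(R_n)}x .$$
*Then*
$$\mathbb P(x_n\ne x_{n-1})\le\frac{2d}n\qquad(n\ge1).\tag{4.1}$$
*So the expected number of changes in the first $n$ steps is at most $2d(1+\ln n)$. If every index has positive probability, then $x_n\to P_\Gamma x$ almost surely.*

*Proof.* Call $k\in\{1,\dots,n\}$ *essential* if omitting the $k$th draw from $i_1,\dots,i_n$ changes the projection of $x$. Let $F$ be given by Theorem 3.1 for $G=R_n$. If $k$ is essential, then $i_k$ was drawn only once and belongs to $F$. So at most $2d$ draws are essential. By symmetry, each draw is essential with probability $\mathbb P(x_n\ne x_{n-1})$. This proves (4.1), and summation gives the bound on the number of changes.

By compactness, $\Gamma\ne\emptyset$. The affine hulls of the $C_k$ decrease, so they equal a fixed affine space $V$ for all $k\ge k_0$. Let $i>k_0$. A relative interior point $y$ of $C_i$ is interior to $C_{i-1}$ relative to $V$, so $A_iy\perp V-V$. By continuity this holds on all of $C_i$, and in particular on $\Gamma$. Hence $\Gamma\subset VI(K,A_i)$ whenever $\Gamma\subset K\subset C\cap V$. It follows by induction that
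$$\Gamma\subset S(R)\subset C_k\qquad\text{for }k\ge k_0\text{ and every finite }R\supset\{1,\dots,k\}.$$
If every index has positive probability, then almost surely each $\{1,\dots,k\}$ is contained in $R_n$ for all large $n$. So $\|x_n-x\|\le\|P_\Gamma x-x\|$ eventually, and every cluster point of $\{x_n\}$ lies in $\Gamma$. Thus $x_n\to P_\Gamma x$. □

**Remark 4.1.** We have not used the process of [12, Theorem 4.2], because that theorem needs an additional hypothesis. Its proof identifies $\Gamma$ with $\bigcap_iVI(C,A_i)$, which may be empty although $\Gamma$ is not. In the notation of [12], take $C=[0,1]$, $A_0y=y$ and $x=0$, and let $A_iy=y-1$ and $\mu_i=1$ for $i\ge1$. The only lexicographic solution is $0$. However, $z_1=\alpha_1$ and $x_2=\alpha_1/2$, and from then on $Q_n=[x_n,1]$. So $x_n\ge\alpha_1/2$ for $n\ge2$, as long as the process is defined. This does not affect [12, Theorem 3.1].

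## References

[1] N. Amenta, *Helly-type theorems and generalized linear programming*, Discrete Comput. Geom. **12** (1994), 241–261.

[2] N. Amenta, J. A. De Loera and P. Soberón, *Helly's theorem: new variations and applications*, arXiv:1508.07606.

[3] F. E. Browder, *Existence and approximation of solutions of nonlinear variational inequalities*, Proc. Nat. Acad. Sci. U.S.A. **56** (1966), 1080–1086.

[4] R. S. Burachik, C. A. Sagastizábal and B. F. Svaiter, *ε-Enlargements of maximal monotone operators: theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1999, 25–43.

[5] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization*, SIAM J. Optim. **15** (2005), 555–572.

[6] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. **102** (2005), 25–46.

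[7] L. Danzer, B. Grünbaum and V. Klee, *Helly's theorem and its relatives*, Proc. Sympos. Pure Math. **7**, Amer. Math. Soc., Providence, 1963, 101–180.

[8] P. Dvurechensky, M. Marschner, S. Shtern and M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791.

[9] N. Halman, *Discrete and lexicographic Helly-type theorems*, Discrete Comput. Geom. **39** (2008), 690–719.

[10] M. Katchalski, *The dimension of intersections of convex sets*, Israel J. Math. **10** (1971), 465–470.

[11] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[12] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by the hybrid and extragradient methods for monotone mappings and countable families of nonexpansive mappings*, Sci. Math. Jpn. Online **e-2006**, 101–111.

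[13] D. Paccagnan and M. C. Campi, *The scenario approach meets uncertain variational inequalities and game theory*, arXiv:1903.06762.

[14] L. D. Popov, *On a one-stage method for solving lexicographic variational inequalities*, Izv. Vyssh. Uchebn. Zaved. Mat. (1998), no. 12, 71–81.

[15] L. D. Popov, *Lexicographic variational inequalities and some applications*, Trudy Inst. Mat. i Mekh. UrO RAN **8** (2002), no. 1, 103–115.

[16] A. Shafiei, V. Kungurtsev and J. Marecek, *Trilevel and multilevel optimization using monotone operator theory*, arXiv:2105.09407.
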